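# Deep ReLU Networks Have Few Visible Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The shape of a linear region (polytope) of a ReLU network can be measured by its number of faces. In high dimension this number is estimated by a hit-and-run walk, and we ask what the estimate measures. For a fully connected network with Gaussian weights, zero biases and $d$ inputs, we prove that $T$ steps in the polytope of a uniformly random input find $O(d\log^{5/2}T)$ faces in expectation, at every width and depth. For wide networks with $N$ neurons the exact order is $\min\{N,d\sqrt{\log T}\}$, from polynomial $T$ up to $T=e^d$. A walk of polynomial length can therefore miss almost all faces. The missed faces matter little for volume: the same order of faces is necessary and sufficient to determine the polytope within a volume factor $1+1/T$.

**Impact Statement.** Monte Carlo face counts have been taken as evidence that high-dimensional ReLU networks have simple polytopes. At initialization such counts are small even when the true number of faces is large. We identify a sense in which the polytopes are nevertheless simple, and prove it for all widths and depths.

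## I. Introduction

A ReLU network cuts its input space into convex polytopes and is affine on each of them. Hanin and Rolnick [2] showed that at initialization there are far fewer polytopes than the worst case allows. Fan et al. [1] turned from their number to their shape. They call a polytope simple if fewer than half of the neurons contribute a face, and they argue that simple polytopes dominate.

Their evidence is of two kinds. The first concerns the number of faces averaged over all polytopes. The second is used in high dimension, where polytopes cannot be listed. One draws an input uniformly, runs the hit-and-run algorithm [3] in its polytope, and counts the distinct faces met. For a modified LeNet-5 with 784 inputs and 26,796 inequalities, about $1.2\times10^5$ steps found 1,677 faces on average [1, Sec. V-C].

A bound on the average does not explain this count, because large polytopes are more likely to be drawn and large faces are more likely to be met. *How many faces does the walk see in $T$ steps, and what does that number say about the polytope?*

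We answer this question at Gaussian initialization. There are three contributions.

- The walk sees $O(d\log^{5/2}T)$ faces, with an absolute constant, whatever the width and depth. This is false for specially designed weights.
- For wide networks the sharp law is $\min\{N,d\sqrt{\log T}\}$. Seeing a fixed fraction of all faces can take $e^{\Omega(d)}$ steps.
- The same bounds, with $T$ polynomial in $Nd/\varepsilon$, govern the number of faces needed to determine the polytope within a volume factor $1+\varepsilon$.

## II. Related Work

**Studies on faces of polytopes.** The cells of a hyperplane arrangement have at most $2d$ faces on average [4]. Bounds linear in $d$ for the average in deep networks are stated in [1] and by Gaines and Bi [5], who also observe that regions containing data tend to have more neighbors. We do not use these bounds. The total face numbers of the cell containing a given point in a Poisson hyperplane tessellation are studied in [6], [7].

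The closest result we know is due to Lybrand, Ma and Saab [8]. Among $N$ independent Gaussian hyperplanes, they find $O(d\log d\log N)$ that confine a given point to a cell of nearly optimal radius. For one layer and $\log(Nd/\varepsilon)\le d$, our Theorem 2 uses $O(d\sqrt{\log(Nd/\varepsilon)})$ hyperplanes and recovers the cell itself, up to a volume factor $1+\varepsilon$. It also applies to deep networks, and Theorem 3 gives a matching lower bound.

**Random walks and random networks.** Hit-and-run was proposed as a detector of faces in [3]. Its mixing in the interior is well understood [9], but we know of no earlier estimate of the number of faces it detects in a random cell. Three ingredients below are borrowed. Replacing activation states by independent coins is due to Hanin and Nica [10]. Bounding an information gain by exchanging samples is an idea from Haussler, Kearns and Schapire [11]. Contraction of a fractional power of an angle is standard for products of random matrices [12].

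## III. Preliminaries

Throughout, $d\ge2$, logarithms are natural, and $c,C$ are positive absolute constants that may change from line to line. We write $|\cdot|$ for the volume of a convex set in its own dimension. The input space is a convex body $\Omega\subset\mathbb R^d$, and $x$ is uniform in $\Omega$. The *cell* of $x$ in a hyperplane arrangement is the part of $\Omega$ lying weakly on the same side as $x$ of every hyperplane.

**Definition 1 (Gaussian network and its polytope).** The network has $L$ hidden layers of width $n$, so $N=nL$ neurons. Its biases are zero. The weight matrices $W_1,\dots,W_L$ have independent standard Gaussian entries and are independent of $x$. Let $D_\ell$ be the diagonal $0/1$ matrix marking the neurons of layer $\ell$ with positive pre-activation at $x$. For a neuron $a=(\ell,i)$, let $h_a$ be the $i$th row of $W_\ell D_{\ell-1}W_{\ell-1}\cdots D_1W_1$. The *polytope* $P$ of $x$ is its cell in the arrangement $\{h_a^\perp:h_a\ne0\}$.

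Thus $P$ is the closure of the activation region of $x$. Rescaling a layer does not change $P$, so Xavier normal and Kaiming normal initialization are covered. A *face* is a facet of $P$ on one of the hyperplanes, named after the earliest neuron with that hyperplane. The boundary of $\Omega$ is not counted.

**Preliminary 1 (Hit-and-run).** Fix a symmetric law $\nu$ on the unit sphere, such as the uniform law or the coordinate directions used in [1]. Put $x_0=x$. Step $t$ draws $e_t\sim\nu$, forms the chord $P\cap(x_{t-1}+\mathbb Re_t)$, records the faces at its ends, and draws $x_t$ uniformly from the chord. Let $S_T$ be the number of distinct faces recorded in $T$ steps.

**Preliminary 2 (Sizes of faces).** Let $q_a$ be the probability that a ray from a uniform point of $P$, with direction drawn from $\nu$, leaves $P$ through face $a$. Put $q_a=0$ if $a$ names no face. Given the weights and $P$, every $x_t$ is uniform in $P$. Hence
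$$\mathbb ES_T\le2\,\mathbb EV_T,\qquad V_T:=\sum_a\min\{1,Tq_a\}.\tag{1}$$
Let $P_{-a}$ be the cell of $x$ when hyperplane $a$ is deleted, and put $\eta_a=1-|P|/|P_{-a}|$. If $\eta_a>0$, then $a$ has a face that it shares with no other neuron.

For a set $R$ of faces, let $P_R\supseteq P$ be the subset of $\Omega$ defined by their inequalities alone. Let $F_\varepsilon$ be the least size of a set $R$ with $|P_R|\le(1+\varepsilon)|P|$.

**Preliminary 3 (Conductance [9, Thm. 4.2]).** Let $\nu$ be uniform. Let $Q\subset\mathbb R^d$ be a convex body of diameter at most $D$ that contains a ball of radius $\rho$. Then hit-and-run in $Q$ satisfies, for all measurable $U\subset Q$,
$$\int_U\Pr(x_1\notin U\mid x_0=y)\,dy\ \ge\ \frac{c\rho}{dD}\min\{|U|,|Q\setminus U|\}.$$

**Lemma 1.** *Let $\nu$ be uniform. Let $P$ be a cell of any arrangement, suppose it contains a ball of radius $\rho$, and put $\phi=c\rho/(d\operatorname{diam}\Omega)$.*

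*(a) Every set $R$ of faces satisfies $\sum_{a\notin R}q_a\ge\frac\phi2\min\{1,|P_R|/|P|-1\}$.*

*(b) From a uniform start, $T$ steps miss face $a$ with probability at most $C/(T\phi^2q_a)$.*

*Proof.* (a) Apply Preliminary 3 with $Q=P_R$ and $U=P$. A step can leave $P$ only if an end of the chord of $P$ lies on a face outside $R$. So the integral is at most $2|P|\sum_{a\notin R}q_a$.

(b) The transition operator $\mathsf H$ on $L^2(P)$ is an average of orthogonal projections, so it is positive semidefinite. By Preliminary 3 and Cheeger's inequality [13], its spectral gap is at least $\phi^2/8$.

Let $\xi_t$ indicate that the ray from $x_{t-1}$ in direction $e_t$ ends on face $a$, and put $f(y)=\mathbb E[\xi_1\mid x_0=y]$. The ray from $x_t$ in direction $e_t$ has the same end, so also $\mathbb E[\xi_t\mid x_t]=f(x_t)$. For $s<t$ this gives $\mathbb E\xi_s\xi_t=\langle f,\mathsf H^{t-s-1}f\rangle$, and therefore $\operatorname{Cov}(\xi_s,\xi_t)\le(1-\phi^2/8)^{t-s-1}q_a$. Thus $\sum_t\xi_t$ has mean $Tq_a$ and variance at most $CTq_a/\phi^2$. Apply Chebyshev's inequality. ∎

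## IV. Construction of Polytopes with Many Visible Faces

As a basis for comparison, we show that for designed weights the count can be linear in $T$, already when $d=3$.

Let $\Omega$ be the unit ball and let $\nu$ be uniform. Take one layer of $N\ge3$ neurons with weights $(\cos\frac{2\pi a}N,\sin\frac{2\pi a}N,1)$. The polytope $P_0$ on which all neurons are active lies in a half ball and contains $\Omega\cap\{y_3\ge(y_1^2+y_2^2)^{1/2}\}$. So it contains $x$ with probability at least $c$, and it contains a ball of radius $c$.

Lemma 1(a) with $R=\varnothing$ gives $\sum_aq_a\ge c$ for $P_0$. By symmetry $q_a\ge c/N$ for each $a$. By Lemma 1(b), $T=\lceil CN\rceil$ steps find each face with probability at least $1/2$. Hence $\mathbb ES_T\ge cT$.

## V. Deep ReLU Networks Have Few Visible Faces

From now on the network is that of Definition 1. For $p\ge1$ put
$$\Phi(p)=\sqrt p\left(d+p+pd\,\frac{\min\{L,np\}}{\max\{n,d\}}\right).$$
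Always $\Phi(p)\le3dp^{5/2}$. If $p\le d$ and $pL\le\max\{n,d\}$, then $\Phi(p)\le3d\sqrt p$.

**Theorem 1 (Upper Bound).** *For all $n,L,\Omega,\nu$ and $T\ge3$,*
$$\mathbb ES_T\le2\,\mathbb EV_T\le C\,\Phi(\log T).$$
*In particular, $\mathbb ES_T\le Cd\log^{5/2}T$ at every width and depth.*

**Theorem 2 (Approximation in Volume).** *Let $\Omega=[-1,1]^d$ and $0<\varepsilon\le1/2$. For all $n$ and $L$,*
$$\mathbb EF_\varepsilon\le C\,\Phi\big(\log(Nd/\varepsilon)\big).$$

**Theorem 3 (Exact Order for Wide Networks).** *Let $\Omega=[-1,1]^d$, let $\nu$ be uniform, and let $n\ge6400\,dL$. There is an absolute constant $C_1$ such that, for $N^{C_1}\le T\le e^d$, both $\mathbb ES_T$ and $\mathbb EF_{1/T}$ lie between*
$$c\min\{N,d\sqrt{\log T}\}\qquad\text{and}\qquad C\min\{N,d\sqrt{\log T}\}.$$

**Corollary 1 (Most Faces Are Missed).** *Let $\Omega=[-1,1]^d$, $n\ge6400\,dL$ and $d^{3/2}\le N\le e^{cd}$. For every $\nu$ and $T\ge3$,*
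$$\mathbb ES_T\le C\sqrt{\frac{\log T}{d}}\ \mathbb E[\#\text{faces of }P].$$

*Proof.* Theorem 3 with $T=\lfloor e^d\rfloor$ shows that the expected number of faces is at least $cd^{3/2}$. For $T\le e^d$, apply Theorem 1. For larger $T$ the claim is trivial. ∎

## VI. Theoretical Explanation

**Geometric heuristics.** In a wide network, a typical point of $P$ makes an angle of order $d/N$ with $x$. A random hyperplane separates $x$ from one of $T$ such points with probability of order $(d/N)\sqrt{\log T}$, and there are $N$ hyperplanes.

A proof must deal with the dependence between neurons and with the fact that each layer measures angles differently. We charge the angles seen by each layer to the information it gives about $x$, and show that these charges total at most $2d$.

### A. Two Bounds for Hyperplanes

**Theorem 4 (Entropy Bound).** *Fix any finite hyperplane arrangement. Let $s_a$ be the side of hyperplane $a$ on which $x$ lies. Then the conditional Shannon entropies satisfy*
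$$\sum_aH\big(s_a\mid(s_b)_{b\ne a}\big)\le2d.$$

*Proof.* Fix a cell $P$ with centroid $z$. If $\eta_a>0$, let $E_a$ be the corresponding face and let $u_a$ be the signed distance to its hyperplane, positive on $P$. Put $w_a=u_a(z)|E_a|/|P|$. The pyramids over the $E_a$ with apex $z$ lie in $P$ and have disjoint interiors. So $\sum_aw_a\le d$.

Write $\eta=\eta_a$. Let $F$ be the distribution function of $u_a(y)$ for $y$ uniform in $P_{-a}$. It is log-concave by the Brunn–Minkowski inequality, with $F(0)=\eta$ and $F'(0)=(1-\eta)|E_a|/|P|$. Hence
$$\log F(t)\le\log\eta+tF'(0)/\eta.$$
Put $t=u_a(y)$ and average over $y\in P$. Then $F(t)$ is uniform on $[\eta,1]$ and $t$ has mean $u_a(z)$, so
$$\frac{1-\eta}\eta\,w_a\ \ge\ \frac{\log(1/\eta)}{1-\eta}-1\ \ge\ \frac12\log\frac1\eta.$$
The last step compares the power series in $1-\eta$ term by term. Thus every cell satisfies
$$\sum_a\frac{\eta_a\log(1/\eta_a)}{1-\eta_a}\le2d.\tag{2}$$

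Now average (2) over $x$. Suppose hyperplane $a$ divides $P_{-a}$ into fractions $t$ and $1-t$. Given $P_{-a}$, we have $\eta_a=t$ with probability $1-t$, and $\eta_a=1-t$ with probability $t$. So the $a$th term has conditional mean $-t\log t-(1-t)\log(1-t)$, which is the entropy of $s_a$ given $P_{-a}$. ∎

**Lemma 2.** *Let $v_0,\dots,v_M$ be unit vectors, $M\ge2$, and let $\gamma$ be a standard Gaussian vector. Let $\sigma$ be the probability that $\gamma^\perp$ separates $v_0$ from some $v_j$.*

*(a) If every $v_j$ is within angle $\Theta$ of $v_0$, then $\sigma\le C\Theta\sqrt{\log M}$.*

*(b) If $v_1,\dots,v_M$ have pairwise angles at least $\delta$, then $\sigma\ge c\min\{1,\delta\sqrt{\log M}\}$.*

*Proof.* Two vectors at angle $\theta$ are separated with probability $\theta/\pi$. So both claims are clear if some $v_j$ makes an angle at least $\pi/4$ with $v_0$.

Otherwise put $u_j=v_j/(v_j\cdot v_0)-v_0$, which is orthogonal to $v_0$, and $Z=\max_{0\le j\le M}\gamma\cdot u_j\ge0$. Then $Z$ is independent of $\gamma\cdot v_0$, and by symmetry $\sigma=\Pr(|\gamma\cdot v_0|<Z)$. This lies between $c\,\mathbb E\min\{1,Z\}$ and $\mathbb EZ$.

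In case (a), $\|u_j\|\le2\Theta$, so $\mathbb EZ\le C\Theta\sqrt{\log M}$.

In case (b), $\|u_i-u_j\|\ge\delta$ for distinct $i,j\ge1$, since radial projection from the tangent plane to the sphere is 1-Lipschitz. Sudakov's inequality [14] gives $\mathbb EZ\ge c\delta\sqrt{\log M}$. The Gaussian Poincaré inequality gives $\operatorname{Var}Z\le\max_j\|u_j\|^2\le2\pi(\mathbb EZ)^2$. By the Paley–Zygmund inequality, $Z\ge\mathbb EZ/2$ with probability at least $c$. ∎

### B. Initialization

Consider the following *coin model*. Each neuron is *kept* or *dropped* by an independent fair coin. Put $\Sigma_0=I$. Given the coins and the earlier layers, the rows $h_a$ of layer $\ell$ are independent with law $\mathcal N(0,\Sigma_{\ell-1})$, and
$$\Sigma_\ell=\sum_{a\text{ kept in layer }\ell}h_ah_a^\top .$$
The input $x$ is independent of all this.

**Lemma 3 (cf. [10, Prop. 2]).** *The joint law of $x$ and the hyperplanes $h_a^\perp$ is the same in the network and in the coin model.*

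*Proof.* Fix $x\ne0$, and in the network call the active neurons kept. Given the earlier layers, the rows of layer $\ell$ are independent with law $\mathcal N(0,\Sigma_{\ell-1})$. If $\Sigma_{\ell-1}=0$, all later rows vanish in both models. Otherwise $x^\top\Sigma_{\ell-1}x>0$, and the sign of $h_a\cdot x$ is a fair coin independent of the pair $\{h_a,-h_a\}$. Both $h_a^\perp$ and $h_ah_a^\top$ depend only on this pair. Induction on $\ell$ finishes the proof. ∎

We work in the coin model from now on. Let $k_\ell$ be the number of kept neurons in layer $\ell$. Call the layer *balanced* if $n/4\le k_\ell\le3n/4$. By Hoeffding's inequality this fails with probability at most $2e^{-n/8}$.

Fix $1\le\Lambda\le L$. Let $\mathcal G$ be the $\sigma$-field generated by the coins and $\Sigma_0,\dots,\Sigma_{\Lambda-1}$. Give each neuron of the first $\Lambda$ layers a *type* in $\{0,\dots,\Lambda-1\}$ as follows. In a layer $\ell<\Lambda$, dropped neurons have type $\ell-1$ and kept neurons have type $\ell$. All neurons of layer $\Lambda$ have type $\Lambda-1$. There are at most $2n$ neurons of each type.

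**Lemma 4.** *Condition on $\mathcal G$ and consider the first $\Lambda$ layers. The dropped rows are independent of one another and of the kept rows. The hyperplane of every neuron of type $j$ has the law of $h^\perp$ with $h\sim\mathcal N(0,\Sigma_j)$.*

*Proof.* Given the coins and all kept rows, the dropped rows are independent with the stated laws, and these laws depend only on $\mathcal G$. The claim for the kept rows of layer $\Lambda$ is also immediate, since we do not condition on $\Sigma_\Lambda$.

For $1\le j<\Lambda$, let $Y$ be the $k_j\times d$ matrix of kept rows of layer $j$. Replacing $Y$ by $UY$, with $U$ an independent Haar orthogonal matrix, preserves $\Sigma_j$ and the joint law of all rows. A row of $UY$ is $Y^\top\omega$ with $\omega$ uniform on the sphere. Its direction has the same law as that of $Y^\top\gamma\sim\mathcal N(0,\Sigma_j)$. ∎

Let $\theta_\Sigma(y,y')$ be the angle between $\Sigma^{1/2}y$ and $\Sigma^{1/2}y'$. A row with law $\mathcal N(0,\Sigma)$ separates $y$ from $y'$ with probability $\theta_\Sigma(y,y')/\pi$.

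Write $\Sigma'\approx\Sigma$ if $t\Sigma\preceq\Sigma'\preceq4t\Sigma$ for some $t>0$. A linear map with condition number at most 2 changes angles by a factor of at most 2. So $\Sigma'\approx\Sigma$ implies
$$\tfrac12\theta_\Sigma\le\theta_{\Sigma'}\le2\theta_\Sigma.\tag{3}$$

**Lemma 5.** *Condition on the coins, with the first $\Lambda$ layers balanced, and on $\Sigma_0,\dots,\Sigma_i$. With probability at least $2/3$, we have $\Sigma_j\approx\Sigma_i$ for all $j<\Lambda$ with $0\le j-i\le n/(6400d)$.*

*Proof.* We may assume $n\ge6400d$. Fix $v$ with $v^\top\Sigma_iv=1$. The martingale $Z_j=v^\top\Sigma_jv/(k_{i+1}\cdots k_j)$ is a product of independent factors $\chi_k^2/k$ with $k\ge n/4$. For integers $1\le t\le k/4$,
$$\mathbb E(\chi_k^2/k)^t=\prod_{s=0}^{t-1}\Big(1+\frac{2s}k\Big),\qquad\mathbb E(\chi_k^2/k)^{-t}=\prod_{s=1}^t\Big(1-\frac{2s}k\Big)^{-1}.$$
Both are at most $e^{16t^2/n}$. Take $t=40d$ and apply Doob's inequality to $Z_j^{\pm t}$. In the stated range, $Z_j$ leaves $[3/4,5/4]$ with probability at most $2e^{t/10-t/5}=2e^{-4d}$.

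Since $\ker\Sigma_i\subseteq\ker\Sigma_j$, we may work modulo $\ker\Sigma_i$. Take a union bound over a $1/4$-net of the $\Sigma_i$-unit sphere with at most $9^d$ points. The norm of a symmetric form is at most twice its largest absolute value on such a net [14]. So, with probability at least $1-2(9e^{-4})^d\ge2/3$, all the matrices $\Sigma_j/(k_{i+1}\cdots k_j)$ lie between $\frac12\Sigma_i$ and $\frac32\Sigma_i$. ∎

### C. Very Deep Layers

**Lemma 6.** *For every $\ell\ge1$, the expected sum of $q_a$ over the layers after $\ell$ is at most $Ce^{-c\ell/n}$.*

*Proof.* This sum is the probability that a ray from $x$, with an independent direction, ends on a face of a layer after $\ell$. With probability $2^{-n}$ a layer keeps no neuron, and then all later rows vanish. So we may assume that $n$ exceeds a large constant. We may also assume $\ell\ge2n$.

Let $y_j$ be the point where the ray leaves the cell of the first $j$ layers, $j\ge1$. Put $\theta_j=\theta_{\Sigma_j}(x,y_j)$. Every kept row of layer $j$ satisfies $(h\cdot x)(h\cdot y_j)\ge0$, so $\theta_j\le\pi/2$. If $\Sigma_j^{1/2}x$ and $\Sigma_j^{1/2}y_j$ are linearly dependent, put $\theta_j=0$. In that case no later layer shortens the segment $[x,y_j]$, and all later angles are zero.

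Put $X_j=n\sqrt{\sin\theta_j}$. We claim that, given the ray and the first $j$ layers,
$$\mathbb EX_{j+1}\le X_j-\frac cn\big(X_j+X_j^2\big).\tag{4}$$
Let $\theta=\theta_j>0$, and identify the span of $x$ and $y_j$, with inner product $\Sigma_j$, with the Euclidean plane. The rows of layer $j+1$ restrict to independent standard Gaussian functionals on it.

First shorten the segment using only the dropped neurons, and let $\alpha\le\theta$ be its new angle. For $t<\theta$ we have $\Pr(\alpha>t)=(1-t/2\pi)^n$. Since $\sin(\theta/2)\le\sin\theta/\sqrt2$,
$$\mathbb E\sqrt{\sin\alpha}\le\big(1-c\min\{1,n\theta\}\big)\sqrt{\sin\theta}.\tag{5}$$

Next condition on the coins and dropped rows of this layer, and let $k=k_{j+1}$. If $k\le1$, then $\theta_{j+1}=0$. If $k\ge2$, the kept rows form a standard Gaussian $k\times2$ matrix $G$. Let $u,v$ be the unit vectors toward the ends of the shortened segment, and let $\psi$ be the angle between $Gu$ and $Gv$. Then $\theta_{j+1}\le\psi$, so
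$$\sqrt{\sin\theta_{j+1}}\le\sqrt{\sin\psi}+\mathbf 1\{\psi>\pi/2\}.$$

Put $\Delta=\det(G^\top G)^{1/2}$. Then $\sin\psi=\Delta\sin\alpha/(\|Gu\|\|Gv\|)$. Each of $\Delta/\|Gu\|^2$ and $\Delta/\|Gv\|^2$ is distributed as a ratio $\chi_{k-1}/\chi_k$ of independent variables. By Cauchy–Schwarz and the bound $(\log\Gamma)''(t)\ge1/t$,
$$\frac{\mathbb E\sqrt{\sin\psi}}{\sqrt{\sin\alpha}}\le\mathbb E\sqrt{\frac{\chi_{k-1}}{\chi_k}}=\frac{\Gamma(\frac k2-\frac14)^2}{\Gamma(\frac k2-\frac12)\,\Gamma(\frac k2)}\le e^{-1/(8n)}.\tag{6}$$

If $\alpha\le\pi/4$, then $\Pr(\psi>\pi/2)=\Pr(\zeta\tan\alpha>\chi_k)\le C\theta/\sqrt k$ by Markov's inequality, where $\zeta$ is an independent standard normal variable. The event $\alpha>\pi/4$ requires $\theta>\pi/4$ and has probability at most $(7/8)^n$. Averaging gives $\Pr(k\ge2,\ \psi>\pi/2)\le C\theta/\sqrt n$. Together with (5) and (6),
$$\mathbb EX_{j+1}\le X_j-cX_j\Big(\frac1n+\min\{1,n\theta\}\Big)+\frac{CX_j^2}{n^{3/2}}.$$
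The bracket is at least $1/n$, and also at least $\sqrt{\sin\theta}=X_j/n$. This proves (4) for large $n$.

Let $\mu_j=\mathbb EX_j$. By (4) and Jensen's inequality, $1+1/\mu_{j+1}\ge(1+c/n)(1+1/\mu_j)$. Hence $\mu_\ell\le Ce^{-c\ell/n}$ for $\ell\ge2n$. Finally, layer $j+1$ shortens the segment with probability at most
$$\frac{n\,\mathbb E\theta_j}{\pi}\le\frac{\mathbb EX_j^2}{2n}\le C(\mu_j-\mu_{j+1}),$$
again by (4). The sum over $j\ge\ell$ is at most $C\mu_\ell$. ∎

### D. Upper Bounds

*Proof of Theorem 1.* By (1) it suffices to bound $\mathbb EV_T$. Put
$$p=\log T,\qquad\Lambda=\min\{L,\lceil C_2np\rceil\},\qquad\kappa=\Lambda\min\{1,d/n\}.$$
For a large constant $C_2$, Lemma 6 shows that the layers after $\Lambda$ contribute at most $C$ to $\mathbb EV_T$. It remains to show that the first $\Lambda$ layers contribute at most $C\sqrt p\,(d+p+p\kappa)$.

If $n<20$, these layers have at most $C\kappa$ neurons, so assume $n\ge20$. The event that one of them is unbalanced contributes at most $2n\Lambda^2e^{-n/8}\le Cp\kappa$. So assume that all are balanced. Each $\Sigma_j$, $j<\Lambda$, then has rank at least 2 almost surely. The random lines below therefore avoid its kernel, and all angles are defined.

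**Step 1: grouping the types.** Split the types greedily into $K$ consecutive groups. A group starting at $i$ continues as long as $\Sigma_j\approx\Sigma_i$. By Lemma 5, each new group has conditional probability at least $2/3$ of being the last group or containing more than $n/(6400d)$ types. At most $1+C\kappa$ groups have this property, so
$$\mathbb EK\le C(1+\kappa).\tag{7}$$

From here on, condition on $\mathcal G$. Fix a neuron $a$ of the first $\Lambda$ layers. Choose disjoint sets $A$ and $B$ of dropped neurons, both avoiding $a$, each with $\lfloor n/10\rfloor$ neurons of every type. Let $B_r$ be the part of $B$ in group $r$, and let $N_r$ be its size. Group $r$ has at most $40N_r$ neurons.

Let $Q_r$ be the cell of $x$ in the arrangement $A\cup B_1\cup\dots\cup B_r$, and put
$$I_r=\mathbb E\log\frac{|Q_{r-1}|}{|Q_r|}.$$
By Lemma 4, $I_r$ does not depend on the choice of $A$ and $B$, hence not on $a$.

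**Step 2: total information.** Let $b\mapsto b'$ be a type-preserving bijection from $B$ to $A$. Take entropies over $x$ with the hyperplanes fixed. Then
$$\sum_rI_r=\mathbb EH(s_B\mid s_A)\le\sum_{b\in B}\mathbb EH(s_b\mid s_{A\setminus b'})=\sum_{b'\in A}\mathbb EH(s_{b'}\mid s_{A\setminus b'})\le2d.\tag{8}$$
The first inequality holds because entropy is subadditive and conditioning reduces it. The next equality exchanges $h_b$ and $h_{b'}$, which Lemma 4 allows. The last inequality is Theorem 4.

**Step 3: passing to a coarser cell.** Let $r$ be the group of $a$. Let $y$ be uniform in $Q_r$, and let $y^+$ be the point where a random ray from $y$ leaves $Q_r$. Let $\tilde q_a$ be the probability, over $y$ and the direction, that $h_a^\perp$ meets $[y,y^+]$.

Given all hyperplanes and $Q_r$, the point $x$ is uniform in $Q_r$. A ray from $x$ that ends on face $a$ of $P$ meets $h_a^\perp$ within $Q_r$. So the conditional mean of $q_a$ is at most $\tilde q_a$. By concavity,
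$$\mathbb E\min\{1,Tq_a\}\le\mathbb E\min\{1,T\tilde q_a\}\le2\,\mathbb E\big[1-(1-\tilde q_a)^T\big].\tag{9}$$
The last expectation is the probability that $h_a^\perp$ meets one of $T$ segments $[y_t,y_t^+]$ drawn independently in $Q_r$.

**Step 4: the segments are close to $x$.** Let $i$ be the first type of group $r$. Put $\theta=\theta_{\Sigma_i}$ and $\lambda=N_r/(2\pi)$. By Lemma 4 and (3), for fixed points $y,y'$,
$$\Pr(\text{no hyperplane of }B_r\text{ separates }y\text{ from }y')\le e^{-\lambda\theta(y,y')}.\tag{10}$$
Since $B_r$ is independent of $(x,Q_{r-1})$, the variable
$$Z=\frac1{|Q_{r-1}|}\int_{Q_r}e^{\lambda\theta(x,y)}\,dy$$
has mean at most 1. Applying Jensen's inequality first over the $y_t$ and then to $Z$,
$$\lambda\,\mathbb E\max_t\theta(x,y_t)\le\mathbb E\log\Big(TZ\,\frac{|Q_{r-1}|}{|Q_r|}\Big)\le p+I_r.$$

After averaging over $x$, each $y_t$ is uniform in $\Omega$ and independent of the hyperplanes, and $Q_r$ is its cell. Apply (10) to $y_t$ and the point at angle $s$ along its ray, when there is one. This gives $\Pr(\theta(y_t,y_t^+)>s)\le e^{-\lambda s}$. A union bound then gives $\lambda\,\mathbb E\max_t\theta(y_t,y_t^+)\le p+1$.

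Let $\Theta$ be the largest $\theta$-angle between $x$ and one of the $2T$ endpoints. By the triangle inequality, $\mathbb E\Theta\le C(I_r+p)/N_r$.

**Step 5: summation.** A hyperplane meeting one of the segments separates $x$ from an endpoint. By Lemma 4, $h_a^\perp$ is independent of $x$ and the segments, and is a Gaussian hyperplane for a matrix $\Sigma_j\approx\Sigma_i$. So (9), (3) and Lemma 2(a) give
$$\mathbb E\min\{1,Tq_a\}\le C\sqrt p\ \frac{I_r+p}{N_r}.$$
Sum over $a$ and use (8). The first $\Lambda$ layers contribute at most $C\sqrt p\,(d+pK)$, given $\mathcal G$. Averaging with (7) completes the proof. ∎

For the remaining proofs, $\Omega=[-1,1]^d$ and $\nu$ is uniform. The input is within distance $\rho$ of $\partial\Omega$ with probability at most $d\rho$. It is within $\rho$ of a fixed hyperplane with probability at most $\sqrt d\,\rho$, because a unit normal has a coordinate of size at least $d^{-1/2}$. In the coin model the hyperplanes are independent of $x$, so
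$$\Pr(P\text{ contains no ball of radius }\rho)\le2Nd\rho.\tag{11}$$

*Proof of Theorem 2.* Take $\rho=1/(2N^2d)$, let $\phi$ be as in Lemma 1, and put $T=\lceil2N/(\phi\varepsilon)\rceil$. Then $\log T\le C\log(Nd/\varepsilon)$. The set $R=\{a:q_a\ge1/T\}$ has at most $V_T$ elements, and $\sum_{a\notin R}q_a\le\phi\varepsilon/2$.

If $P$ contains a ball of radius $\rho$, Lemma 1(a) gives $|P_R|\le(1+\varepsilon)|P|$. By (11) the other case has probability at most $1/N$, and always $F_\varepsilon\le N$. Thus $\mathbb EF_\varepsilon\le\mathbb EV_T+1$. Apply Theorem 1, noting that $\Phi$ is increasing and $\Phi(tp)\le t^{5/2}\Phi(p)$ for $t\ge1$. ∎

### E. Lower Bound

*Proof of Theorem 3.* Put $p=\log T$. We have $p\le d$, $pL\le n$ and $d\le N\le T$. So the upper bounds follow from Theorems 1 and 2, together with the trivial bound $N$.

For the lower bounds take $\Lambda=L$. By Lemma 5, with probability at least $1/2$ all layers are balanced and $\Sigma_j\approx I$ for all $j<L$. Condition on $\mathcal G$ within this event, and fix one of the at least $N/4$ dropped neurons $a$. Let $M=\lfloor\sqrt T\rfloor$, and draw $y_1,\dots,y_M$ independently and uniformly from $P_{-a}$.

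We first show that these points are well separated. For $\delta\le1$, the points of $\Omega$ within Euclidean angle $\delta$ of a given direction lie in a cylinder of height $\sqrt d$ and radius $\delta\sqrt d$. They occupy a fraction at most $(C\delta)^{d-1}$ of $\Omega$. Hence, with the hyperplanes fixed, each cell $Q$ satisfies
$$\Pr\big(P_{-a}=Q,\ \angle(y_1,y_2)\le\delta\big)\le\frac{|Q|}{|\Omega|}\cdot\frac{(C\delta)^{d-1}|\Omega|}{|Q|}=(C\delta)^{d-1}.$$
The hyperplanes pass through the origin, so there are at most $2\sum_{i<d}\binom{N-1}i\le2(eN/(d-1))^{d-1}$ cells. For $\delta=cd/N$ with $c$ small, it follows that $\Pr(\angle(y_1,y_2)\le\delta)\le e^{-d}$. Since $M^2\le e^d$, all pairwise angles exceed $\delta$ with probability at least $1/2$.

By Lemma 4, $h_a$ is independent of $x,y_1,\dots,y_M$. Given $h_a$, $x$ and $P_{-a}$, it separates each $y_j$ from $x$ with probability $\eta_a$. So (3) and Lemma 2(b) give
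$$\mathbb E\big[1-(1-\eta_a)^M\big]\ge\beta,\qquad\beta:=c\min\{1,d\sqrt p/N\}\ge c/N.$$
Call a neuron *essential* if $\eta_a\ge\beta/(2M)$. For other neurons $1-(1-\eta_a)^M\le\beta/2$, so $a$ is essential with probability at least $\beta/2$. Removing the conditioning, the expected number of essential neurons is at least $N\beta/16$.

If a set $R$ omits the face of an essential neuron $a$, then $P_R\supseteq P_{-a}$. For large $C_1$ this gives
$$\frac{|P_R|}{|P|}-1\ge\eta_a\ge\frac c{N\sqrt T}>\frac1T.\tag{12}$$
Therefore $\mathbb EF_{1/T}\ge N\beta/16$.

Finally take $\rho=\beta/(64Nd)$. By (11), discarding the polytopes that contain no ball of radius $\rho$ leaves at least $N\beta/32$ essential neurons in expectation. For the remaining polytopes, Lemma 1 applies with $\phi\ge cN^{-5}$. Part (a) and (12) give $q_a\ge\phi\eta_a/2$ for each essential $a$. Given the hyperplanes and $P$, the start is uniform in $P$. So part (b) shows that face $a$ is missed with probability at most $CN^{16}/\sqrt T\le1/2$. Therefore $\mathbb ES_T\ge N\beta/64$. ∎

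**Remark 1. Interpretation of Monte Carlo counts.** The walk in [1] stops when a block of 1000 steps finds no new face, so it makes at most $1000(N+1)$ steps. For the networks of Corollary 1 with $N$ polynomial in $d$, this rule reports $O(d\sqrt{\log d})$ faces on average, while the true average is at least $cd^{3/2}$.

The LeNet-5 of [1] is trained and convolutional, so our theorems do not apply to it. For scale only, its count of 1,677 compares with $d\sqrt{\log T}\approx2{,}700$ and $d^{3/2}\approx22{,}000$.

**Remark 2. What happens when a network goes deep.** Depth does not affect the information total (8). It enters only through the number of groups, each of which costs $O(\log^{3/2}T)$ faces. Layers beyond depth $Cn\log T$ add only $O(1)$ visible faces in expectation.

## VII. Conclusion

At Gaussian initialization, the number of faces that hit-and-run finds is at most linear in the input dimension and polylogarithmic in the running time, at every width and depth. For wide networks it has the same order as the number of faces needed to approximate the polytope in volume, and it can be a vanishing fraction of the total. We do not know whether the exponent $5/2$ can be lowered to $1/2$ for all widths and depths. Section IV shows that an extension to trained networks will need some assumption on the weights.

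## References

[1] F.-L. Fan, W. Huang, X. Zhong, L. Ruan, H. Xiong, T. Zeng, and F. Wang, "Deep ReLU networks have surprisingly simple polytopes," arXiv:2305.09145.

[2] B. Hanin and D. Rolnick, "Deep ReLU networks have surprisingly few activation patterns," *NeurIPS*, 2019.

[3] H. C. P. Berbee, C. G. E. Boender, A. H. G. Rinnooy Kan, C. L. Scheffer, R. L. Smith, and J. Telgen, "Hit-and-run algorithms for the identification of nonredundant linear inequalities," *Math. Programming*, vol. 37, 1987.

[4] K. Fukuda, S. Saito, A. Tamura, and T. Tokuyama, "Bounding the number of $k$-faces in arrangements of hyperplanes," *Discrete Appl. Math.*, vol. 31, 1991.

[5] B. B. Gaines and J. Bi, "Characterizing the discrete geometry of ReLU networks," *ICLR*, 2026, arXiv:2606.07728.

[6] J. Hörrmann, D. Hug, M. Reitzner, and C. Thäle, "Poisson polyhedra in high dimensions," arXiv:1403.8017.

[7] Z. Kabluchko, "Expected $f$-vector of the Poisson zero polytope and random convex hulls in the half-sphere," *Mathematika*, vol. 66, 2020.

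[8] E. Lybrand, A. Ma, and R. Saab, "On the number of faces and radii of cells induced by Gaussian spherical tessellations," arXiv:2108.13523.

[9] L. Lovász and S. Vempala, "Hit-and-run from a corner," *SIAM J. Comput.*, vol. 35, 2006.

[10] B. Hanin and M. Nica, "Products of many large random matrices and gradients in deep neural networks," arXiv:1812.05994.

[11] D. Haussler, M. Kearns, and R. E. Schapire, "Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension," *Machine Learning*, vol. 14, 1994.

[12] P. Bougerol and J. Lacroix, *Products of Random Matrices with Applications to Schrödinger Operators*. Birkhäuser, 1985.

[13] G. F. Lawler and A. D. Sokal, "Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality," *Trans. Amer. Math. Soc.*, vol. 309, 1988.

[14] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.
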